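# Headroom: Online Core Allocation under Non-Convex Losses with (1+ε) Service Loss and Polylogarithmic Movement

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge cluster that runs super-resolution must divide $C$ cores among $N$ user groups without reshuffling them too often. We study this task when each group's loss is an arbitrary non-increasing function of its cores, chosen by an oblivious adversary and revealed at the start of each slot. Cores can be reassigned between slots at a uniform price. We prove that a randomized online scheduler can always respect the capacity while paying at most $1+\varepsilon$ times the loss of any offline schedule, plus $\mathrm{poly}(\log C,1/\varepsilon)$ times that schedule's movement cost, plus a start-up term. Neither factor depends on $N$ or on the horizon. This resolves the integral allocation problem on uniform metrics, which Coté, Meyerson and Poplawski introduced in 2008 and solved for two locations. We also show that the optimal randomized ratio for total cost is $\Theta(\log\min\{N,C\})$. With two substitutable budgets, such as computation and bandwidth, it can be $\Omega(\sqrt N/\log N)$. The upper bounds are existence results and carry no running-time guarantee.**

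## I. Introduction

Edge super-resolution (SR) lets a streaming service spend computation to save bandwidth. The Rosevin system of Zhang et al. [1] shows that users' quality of experience (QoE) depends on how CPU cores are divided among them. Its objective rewards quality, penalizes latency and quality changes, and is subject to a hard core budget. Its guarantee assumes i.i.d. qualities and latencies and is stated against a fraction of the offline optimum. Smoothness comes from freezing decisions over growing windows.

This raises a more basic question. When the workload changes arbitrarily, can an online scheduler keep essentially *all* the service quality of an offline schedule, while reconfiguring not much more than that schedule does? There are three **key challenges**:

- *Non-convex response to cores.* An SR process may be useless with four cores and run in real time with five. The natural fractional relaxation then has integrality gap $\Omega(C)$ [3].
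- *Exponentially many configurations.* Treating every allocation as a state of a metrical task system (MTS) gives a movement factor polynomial in $\min\{N,C\}$.
- *An exact budget.* Rounding the groups independently can overshoot the capacity, and an overshoot of one core can force a valuable process to be dropped.

We answer the question affirmatively for one resource, non-increasing losses and a uniform price per moved core. Our **technical contributions** are as follows.

First, write $H$ for service loss and $V$ for core movement. For every $\varepsilon\in(0,1]$ and price $\gamma>0$, we prove that some randomized online scheduler $X$ satisfies
$$\mathbb E[H(X)+\gamma V(X)]\le(1+\varepsilon)H(y)+\gamma\cdot\mathrm{poly}(\log C,1/\varepsilon)\cdot(V(y)+C)$$
for every input and every offline schedule $y$ (Theorem 1). This gives the guarantee sought for the allocation problem in [2], [3], on uniform metrics with any number of locations. For bounded losses, a version also holds when the loss curves are only sampled after the decision.

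Second, we identify the structure behind this result. At an $\varepsilon$ cost in loss, the offline schedule can be made to leave some cores idle. With probability $1-O(\varepsilon)$, this *headroom* is at least a $1/\mathrm{polylog}$ fraction of its distance from an online reference allocation, once polylogarithmically many groups are excepted. The excepted groups can be guessed exactly, and the headroom absorbs the rounding error of the rest.

Third, we determine the optimal randomized ratio for total cost (Theorem 2). We also prove that no polylogarithmic ratio is possible when bandwidth and computation are both budgeted and can replace each other (Theorem 3).

## II. Related Work

**SR-assisted streaming.** Rosevin [1] jointly selects bitrates and cores from bandit feedback, and its jobs hold their cores until completion. Our model removes stationarity and the fractional benchmark. In exchange, it observes whole loss curves and allows reassignment between slots. The two guarantees are therefore formally incomparable.

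**The allocation problem.** Coté, Meyerson and Poplawski [2] introduced this problem as a route to the $k$-server problem. They needed a factor $1+\varepsilon$ for service cost and a polylogarithmic factor for movement, and they solved the case of two locations. Such guarantees were later obtained for convex costs [4]. Bansal, Buchbinder, Mądry and Naor [3] left the integral problem open and solved a fractional relaxation, which suffices for $k$-server despite its large integrality gap.

Bansal and Coester [5] study a divisible resource. They obtain ratio $O(\log N)$ for convex costs on weighted stars, and the tight deterministic ratio $\Theta(N)$ for non-convex costs on trees. We know of no earlier $(1+\varepsilon,\mathrm{polylog})$ guarantee for non-convex costs and arbitrarily many locations.

**Posterior-based online algorithms.** We use the minimax theorem and follow the posterior law of an offline schedule. This method is developed by Kesselheim, Molinaro, Patton and Singla [7] and in the recent $k$-server preprint [8]. The latter also tracks posterior threshold probabilities lazily, and removes additive terms by repetition and compactness. Our Lemmas 1 and 2 are variants of those steps.

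**Other borrowed tools.** Lemma 5 uses knapsack-cover inequalities [9], in the spirit of generalized caching [10]. Guessing a few large items is classical for offline knapsack [11]. Theorem 3 is modeled on the lower bound for convex body chasing [13]. We use the MTS algorithm of Coester and Lee [6] as a black box.

## III. Problem Model

There are $N$ user groups and $C$ cores. Write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the $\ell_1$ norm, and $\wedge$ for the coordinatewise minimum. The feasible allocations are
$$\mathcal X=\{x\in\mathbb Z_{\ge0}^N:\|x\|\le C\}.$$

**Service loss.** In slot $t$, group $i$ has a non-increasing loss curve $h_{t,i}:\{0,\dots,C\}\to[0,\infty]$. In SR streaming, $h_{t,i}(s)$ is the group's shortfall in quality and latency with $s$ cores and the best base bitrate for that number of cores. We assume no convexity and no relation between slots. Let $h_t(x)=\sum_i h_{t,i}(x_i)$.

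**Non-smoothness.** A schedule is a sequence $x_1,\dots,x_T\in\mathcal X$, with $x_0=0$. Define
$$H(x)=\sum_{t=1}^T h_t(x_t),\qquad V(x)=\sum_{t=1}^T\|x_t-x_{t-1}\|.$$
Its total cost is $H(x)+\gamma V(x)$. If each group's weighted quality is a fixed $\gamma$-Lipschitz function of its core count, then $\gamma V$ bounds the quality-variation penalty.

**Information.** The curves and the horizon are fixed in advance and are unknown to the scheduler. It sees $h_t$ and then chooses $X_t\in\mathcal X$. Section V-B weakens this feedback.

## IV. Design Logic and Algorithm Framework

We first pass to a Bayesian problem in which the offline schedule is a hidden random process. We then build a feasible schedule that loses a constant factor, to be used only for rare repairs. Finally, we compress the hidden schedule into a path through a small state space and follow that path with an MTS algorithm.

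### A. Problem Transformation

A *Bayesian instance* consists of:

- a finite probability space with a filtration $(\mathcal F_t)_{t\le T}$;
- finite-valued, $\mathcal F_t$-measurable loss curves $h_t$;
- a random schedule $Y$, which need not be adapted.

A process is *causal* if its value at time $t$ depends only on $\mathcal F_t$ and on random seeds independent of the instance. We call $(\alpha,\beta)$ *attainable* for $(N,C)$ if there is a constant $b$ such that every Bayesian instance has a causal schedule $X$ with
$$\mathbb E[H(X)+V(X)]\le\alpha\,\mathbb EH(Y)+\beta\,\mathbb EV(Y)+b.$$

**Lemma 1.** *If $(\alpha,\beta)$ is attainable, then for every $\gamma>0$ one randomized online scheduler satisfies, for all inputs and schedules $y$,*
$$\mathbb E[H(X)+\gamma V(X)]\le\alpha H(y)+\gamma(\beta+1)(V(y)+C).\tag{1}$$

*Proof.* Dividing the losses by $\gamma$, assume $\gamma=1$. Take a finite family of pairs (input, $y$) with finite losses, padded with zero losses to a common length. Fix a prior on this family.

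Concatenate $m$ independent draws from the prior. Joining their offline schedules adds at most $C$ movement per block. Take a causal schedule for the concatenation. To serve a single draw, choose a uniformly random block and simulate the earlier ones. Starting from $0$ adds at most $C$. Thus (1) holds on average over the prior, with an extra term $b/m$.

There are finitely many deterministic schedulers on the family, so letting $m\to\infty$ removes the extra term. The minimax theorem now gives one mixture of schedulers that satisfies (1) for every pair in the family. For infinite losses, replace $\infty$ by a number tending to infinity and take a limit of the mixtures.

Finally, deterministic schedulers are maps from input prefixes to the finite set $\mathcal X$. They form a compact product space, whose Radon probability measures are weak-* compact. Each inequality (1) involves finitely many coordinates and defines a closed set of measures. These sets have the finite intersection property, so they have a common point. □

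**Notation.** Fix a Bayesian instance. For a process $B$, put $\Delta B_t=B_t-B_{t-1}$ and $v(B)=\mathbb E\sum_{t=2}^T\|\Delta B_t\|$. We write $P\lesssim Q$ if $P\le cQ+c'$, where $c$ is absolute and $c'$ depends only on $N,C,\varepsilon$. Define
$$F_t(i,\theta)=\Pr(Y_{t,i}<\theta\mid\mathcal F_t),\qquad\theta\in[C].$$
A process $X$ is *$\alpha$-dominated* if $\Pr(X_{t,i}<\theta\mid\mathcal F_t)\le\alpha F_t(i,\theta)$ for all $t,i,\theta$. Every curve satisfies
$$h(s)=h(C)+\sum_{\theta\in[C]}\big(h(\theta-1)-h(\theta)\big)\mathbf 1\{s<\theta\},$$
with nonnegative coefficients. So for $\alpha\ge1$, domination implies $\mathbb EH(X)\le\alpha\,\mathbb EH(Y)$.

**Tracking posteriors.** A posterior can fluctuate much more than the hidden process moves, so we follow it lazily. Let $W_t\in\{0,1\}$ and $B_t\in\{0,1\}^E$ be any processes with $B_t(f)\le W_t$ and $\|B_t\|\le\Lambda$. Put
$$p_t(f)=\mathbb E[B_t(f)\mid\mathcal F_t]\,/\,\mathbb E[W_t\mid\mathcal F_t],\qquad 0/0=0.$$
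The *relay* for feature $f$ and band $0<\tau<\tau'\le1$ is a bit $J_t$ with $J_0=0$. It becomes $1$ when $p_t(f)\ge\tau'$, becomes $0$ when $p_t(f)\le\tau$, and otherwise keeps its value.

**Lemma 2.** *Every relay satisfies*
$$\frac{\tau'-\tau}{2}\,\mathbb E\sum_{t\ge1}W_t|\Delta J_t|\le1+v(B(f))+\tau'\,\mathbb E\sum_{t\ge2}J_{t-1}|\Delta W_t|.\tag{2}$$
*Moreover, for $\eta,\delta\in(0,1/4]$ there is an adapted tracker $\hat p\ge0$ such that:*

1. *$(1-2\eta)p_t-\delta\le\hat p_t\le p_t$;*
2. *if $B_t(f)\le B_t(f')$ always, then $\hat p_t(f)\le\hat p_t(f')$ always;*
3. *$\mathbb E\sum_{t\ge2}W_t\|\Delta\hat p_t\|\le O(\eta^{-1}\log\frac1\delta)\,(|E|+v(B))+\frac{8\Lambda}{\eta}v(W)$.*

*Proof.* Inequality (2) is an upcrossing argument. Let $M_t=B_t(f)-\frac{\tau+\tau'}2W_t$. Conditioning on $\mathcal F_t$ gives
$$\mathbb E[M_t\,\Delta J_t]\ge\tfrac{\tau'-\tau}2\,\mathbb E[W_t|\Delta J_t|].$$
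Summation by parts gives $\sum_tM_t\Delta J_t=J_TM_T-\sum_{t\ge2}J_{t-1}\Delta M_t$, and (2) follows.

Let $\tau_j=(1+\eta)^{-j}$, and choose $m=O(\eta^{-1}\log\frac1\delta)$ with $\tau_{m+1}\le\delta$. Let $J^j$ be the relay with band $(\tau_j,\tau_{j-1})$, and set
$$\hat p_t(f)=\sum_{j=1}^m(\tau_j-\tau_{j+1})J^j_t(f).$$
Relay $j$ is off if $p\le\tau_j$ and on if $p\ge\tau_{j-1}$. Telescoping gives $p/(1+\eta)^2-\delta\le\hat p\le p$, which implies part 1. Relays preserve order by induction on $t$, which gives part 2.

For part 3, sum (2) over $j$ and $f$. Use $\tau_j-\tau_{j+1}\le\tau_{j-1}-\tau_j$ and
$$\sum_{f,j}\tau_{j-1}J^j_{t}(f)=\frac{(1+\eta)^2}{\eta}\|\hat p_t\|\le\frac{4\Lambda}\eta.\qquad\square$$

We use three constructions repeatedly. The first two take $W\equiv1$ and $B_t(i,\theta)=\mathbf 1\{Y_{t,i}<\theta\}$, so that $p=F$ and $v(B)=v(Y)$.

*Tracked distribution.* Taking $\eta=1/4$ gives an array $\hat F$, non-decreasing in $\theta$, with
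$$F/2-\delta\le\hat F\le F,\qquad v(\hat F)\lesssim\log(1/\delta)\,v(Y).\tag{3}$$

*Tracked quantile.* For one band $(\tau,\tau')$, let $z_{t,i}$ count the thresholds $\theta$ whose relay is off. These thresholds form a prefix of $[C]$. Hence
$$\theta\le z_{t,i}\Rightarrow F_t(i,\theta)<\tau',\qquad\theta>z_{t,i}\Rightarrow F_t(i,\theta)>\tau,\qquad v(z)\lesssim\frac{v(Y)}{\tau'-\tau}.\tag{4}$$

*Sampling.* Let $G_t(i,\theta)\in[0,1]$ be adapted and non-decreasing in $\theta$. Draw independent uniform $U_i\in(0,1)$ once, and set $X_{t,i}=\#\{\theta\in[C]:G_t(i,\theta)<U_i\}$. Given the instance, this *sample of $G$* has independent coordinates and $\Pr(X_{t,i}<\theta)=G_t(i,\theta)$. Also $v(X)\le v(G)$.

The next lemma removes the dependence on $N$.

**Lemma 3.** *Let $0<\varepsilon\le1/4$ and $\alpha,\beta\ge1$. If $(\alpha,\beta)$ is attainable for $(\lfloor C/\varepsilon\rfloor,C)$, then $(\alpha/(1-2\varepsilon),\,O(\beta/\varepsilon))$ is attainable for $(N,C)$, for every $N$.*

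*Proof.* Take the tracked quantile $z$ with band $(1-2\varepsilon,1-\varepsilon)$. By (4), the schedule $Y\wedge z$ is $1/(1-2\varepsilon)$-dominated and $v(Y\wedge z)\lesssim v(Y)/\varepsilon$. Every pair $(i,\theta)$ with $\theta\le z_{t,i}$ contributes more than $\varepsilon$ to $\mathbb E[\|Y_t\|\mid\mathcal F_t]\le C$. Hence $\|z_t\|\le C/\varepsilon$.

Give each group with $z_{t,i}>0$ its own label in $[\lfloor C/\varepsilon\rfloor]$, which it keeps while $z_{t,i}>0$. A label held by $i$ gets the curve $s\mapsto h_{t,i}(\min\{s,z_{t,i}\})$ and the offline allocation $(Y_t\wedge z_t)_i$. Unused labels get zero loss and zero offline cores. This offline schedule moves no more than $Y\wedge z$.

Run the assumed causal schedule on the labels. Give each labeled group its label's cores, capped at $z_{t,i}$. Unlabeled groups get no cores, just as in $Y\wedge z$. The real movement exceeds the movement on labels by at most $\sum_t\|\Delta z_t\|$. The claim follows. □

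### B. Managing the Capacity Constraint

Let $x\in\{0,\dots,C\}^N$ and $y\in\mathcal X$. The excess $e=(\|x\|-C)^+$ is at most $\|(x-y)^+\|$. Define $\mathrm{Rep}(x,y)\in\mathcal X$ by removing $e$ units from $x$, taken from the surplus $(x-y)^+$ in index order. Then $\mathrm{Rep}(x,y)\ge x\wedge y$, and $\mathrm{Rep}(x,y)=x$ if $x\in\mathcal X$.

**Lemma 4.** $\|\mathrm{Rep}(x,y)-\mathrm{Rep}(x',y')\|\le4\|x-x'\|+2\cdot\mathbf 1\{x\notin\mathcal X\}\,\|y-y'\|.$

*Proof.* The removed vector has prefix sums $\min\{e,\sum_{j\le i}(x_j-y_j)^+\}$. A unit change in one surplus entry shifts these sums by one on an interval of indices, so it changes the removed vector by at most $2$. A unit change in $e$ changes it by at most $1$. Adding the change in $x$ itself gives the bound $4\|x-x'\|+2\|y-y'\|$. If $x\in\mathcal X$, first replace $y$ by $y'$, which has no effect. □

**Lemma 5.** *There is a causal, $32$-dominated schedule $Z$ with $v(Z)\lesssim\log(2N)\,v(Y)$.*

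*Proof.* Use (3) with $\delta=1/(4N)$, and let $X$ be a sample of $G=\min\{1,24\hat F\}$. We claim that $\Pr(X_t\notin\mathcal X\mid\mathcal F_t)\le1/4$.

Condition on $\mathcal F_t$ and drop $t$. Let $o_i=\#\{\theta:G(i,\theta)<1\}$, so that $X\le o$. We may assume $e=\|o\|-C>0$. Feasibility of $Y$ gives the knapsack-cover inequality $\sum_i\min\{e,(o_i-Y_i)^+\}\ge e$. Taking expectations,
$$\sum_i\ \sum_{\theta\in(o_i-e,\,o_i]\cap[C]}F(i,\theta)\ge e.$$
This sum has at most $Ne$ terms, so the same sum of $\hat F$ is at least $e/4$. Therefore $\sum_i\min\{e,o_i-X_i\}$ has mean $\mu\ge6e$ and variance at most $e\mu$. By Chebyshev's inequality it is below $e$ with probability at most $e\mu/(\mu-e)^2\le6/25$. This proves the claim.

Take independent copies $X^1,X^2,\dots$ and set $Z^j_t=\mathrm{Rep}(X^j_t,Z^{j+1}_t)$. This is well defined almost surely, since the recursion stops at the first feasible copy. Given the instance, $Z^2$ is independent of $X^1$ and has the same law as $Z=Z^1$. Hence
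$$\Pr(Z_{t,i}<\theta\mid\mathcal F_t)\le24F_t(i,\theta)+\tfrac14\Pr(Z_{t,i}<\theta\mid\mathcal F_t).$$
Lemma 4 likewise gives $v(Z)\le4v(X)+\frac12v(Z)$. Rearranging both inequalities and applying (3) proves the lemma. □

### C. A New Online Algorithm: Headroom

Fix $0<\varepsilon\le1/4$ and set
$$\ell=\Big\lceil\log_2\frac{2NC}\varepsilon\Big\rceil,\qquad\varphi=\frac\varepsilon\ell,\qquad\lambda=\frac{\varepsilon\varphi}{24},\qquad r=\Big\lceil\frac{52}{\varepsilon\varphi^2}\Big\rceil,\qquad\eta=\frac{\varepsilon\lambda^2}{64}.$$
For $d\in\mathbb Z^N$, let $\mathrm{tail}(d)$ be the sum of the $|d_i|$ after the $r$ largest are deleted. This function is $1$-Lipschitz in $\|\cdot\|$.

*1) Creating headroom:* Let $z$ be the tracked quantile with band $(\varphi,2\varphi)$. Use (3) with $\delta=\varphi/(4N)$, and let $L$ be a sample of $\varepsilon\hat F$. Define
$$Y'=Y\wedge L,\qquad d=Y'-z,\qquad\sigma_t=C-\|Y'_t\|.$$
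The seeds of $L$ belong to the hidden process. They are independent of all seeds used by the scheduler. A union bound shows that $Y'$ is $(1+\varepsilon)$-dominated. By (3) and (4),
$$v(z)+v(d)\lesssim(\ell/\varepsilon)\,v(Y).\tag{5}$$

The following lemma is the central step. If the hidden schedule differs from $z$ in many places, it has idle cores in proportion to that difference.

**Lemma 6.** *For every $t$, $\ \Pr\big(\sigma_t\ge\lambda\,\mathrm{tail}(d_t)\mid\mathcal F_t\big)\ge1-6\varepsilon$.*

*Proof.* Condition on $\mathcal F_t$, drop $t$, and extend $F$ and $\hat F$ by zero to $\theta\le0$. Fix a scale $s\in\{1,2,4,\dots,2^{\lceil\log_2C\rceil}\}$. Put
$$m_i=\sum_{\theta\in(z_i-s,\,z_i]}F(i,\theta),\qquad m=\sum_im_i,\qquad Q=\sum_i\sum_{\theta\in(Y_i-s,\,Y_i]}\hat F(i,\theta).$$
Consider three events.

(a) $\sum_i\min\{d_i^-,s\}\le2m/\varphi$. The left side has mean at most $2m$, since $Y'$ is $2$-dominated. By Markov's inequality, (a) fails with probability at most $\varphi$.

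(b) $\sum_{i:Y_i<z_i}m_i\le m/2$. By (4), $\Pr(Y_i<z_i)\le2\varphi$. So (b) fails with probability at most $4\varphi$.

(c) $\sigma\ge\varepsilon Q/2-s/\varphi$. Since $Y$ is feasible, $\sigma\ge\sum_i\min\{(Y_i-L_i)^+,s\}$. Given $Y$, this sum has independent terms, mean $\mu=\varepsilon Q$ and variance at most $s\mu$. So (c) fails with probability at most $s\mu/(\mu/2+s/\varphi)^2\le\varphi/2$.

There are at most $\ell$ scales. With probability at least $1-6\varphi\ell=1-6\varepsilon$, all three events hold at every scale. Assume that they do.

We bound the positive and negative parts of $d$ in terms of $Q$. Every threshold above $z_i$ has $\hat F\ge\varphi/4$, and $d^+\le(Y-z)^+$. Hence
$$\sum_i\min\{d_i^+,s\}\le4Q/\varphi.$$
If $Y_i\ge z_i$, monotonicity of $\hat F$ shows that group $i$ contributes at least $m_i/2-\delta s$ to $Q$. By (b), $Q\ge m/4-s/4$. Then (a) gives
$$\sum_i\min\{d_i^-,s\}\le(8Q+2s)/\varphi.$$
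Adding these bounds and using (c),
$$\sum_i\min\{|d_i|,s\}\le\frac{24\sigma}{\varepsilon\varphi}+\frac{26s}{\varepsilon\varphi^2}\le\frac\sigma\lambda+\frac{rs}2.\tag{6}$$

If $\mathrm{tail}(d)=0$, there is nothing to prove. Otherwise, let $s$ be the least power of two that is at least the $(r+1)$-th largest $|d_i|$. The left side of (6) is then at least $rs/2+\mathrm{tail}(d)$. □

*2) Compressing the hidden schedule:* Maintain a snapshot $\bar d$, initially $d_1$. Replace it by $d_t$ whenever $\|d_t-\bar d\|>\eta\,\mathrm{tail}(\bar d)$. Put $r'=r+\lceil1/\eta\rceil$. After this update, define the *context* $\kappa_t=(I_t,A_t,S_t)$ as follows:

- $I_t$ is the set of the $\min\{r',N\}$ coordinates of $\bar d$ with largest magnitude, with ties broken by index;
- $A_t=\mathrm{tail}(\bar d)$;
- $S_t=\sum_{i\notin I_t}\bar d_i$.

Split $d_t=a_t+u_t$, where the *head* $a_t$ is supported on $I_t$ and the *residual* $u_t$ is supported outside $I_t$.

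Each entry of $\bar d$ outside $I_t$ has magnitude at most $\eta A_t$, because at least $1/\eta$ entries of the tail are as large. Also $\|d_t-\bar d\|\le\eta A_t$. Therefore
$$\|u_t\|\le2A_t,\quad\|u_t\|_\infty\le2\eta A_t,\quad\Big|\sum_iu_{t,i}-S_t\Big|\le\eta A_t,\quad\mathrm{tail}(d_t)\ge\frac{A_t}2.\tag{7}$$

Suppose the snapshot is replaced at time $t$ and moves by distance $w$. Then $w\ge1$, $A_{t-1}<w/\eta$ and $A_t\le A_{t-1}+w$. These distances sum to at most the movement of $d$. Hence
$$\Gamma:=\mathbb E\sum_{t\ge2}(A_{t-1}+A_t+1)\,\mathbf 1\{\kappa_t\ne\kappa_{t-1}\}\le\frac4\eta\,v(d).\tag{8}$$

*3) Resampling the residual:* The residual has too many possible values to guess, so we redraw it from its marginals given the context. Consider every triple $\kappa=(I,A,S)$ with $|I|=\min\{r',N\}$ and integers $0\le A\le NC$, $|S|\le NC$. Apply Lemma 2 with our $\eta$, with $\delta=\eta/(NC)$ and $\Lambda=2A$, to
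$$W^\kappa_t=\mathbf 1\{\kappa_t=\kappa\},\qquad B^\kappa_t(i,\pm j)=W^\kappa_t\,\mathbf 1\{\pm u_{t,i}\ge j\},\qquad j\in[C].$$
Call the conditional probabilities $p^\kappa$ and their tracker $\hat p^\kappa$. With fresh uniform seeds $U_i$, define
$$D^\kappa_{t,i}=\#\{j:U_i<\hat p^\kappa_t(i,+j)\}-\#\{j:1-U_i<\hat p^\kappa_t(i,-j)\}.$$
Since $\hat p_t^\kappa(i,+1)+\hat p_t^\kappa(i,-1)\le1$, at most one of the two counts is nonzero. Thus $\pm D^\kappa_{t,i}\ge j$ has probability $\hat p^\kappa_t(i,\pm j)$, independently over $i$.

Write $\bar{\mathbb E}$ for expectation over these seeds and the independent seeds of $Z$ from Lemma 5. By (7) and $\hat p^\kappa\le p^\kappa$, the vector $D_t^\kappa$ vanishes on $I$, and
$$\|D^\kappa_t\|_\infty\le2\eta A,\qquad\bar{\mathbb E}\|D^\kappa_t\|\le2A,\qquad\bar{\mathbb E}\|\Delta D^\kappa_t\|\le\|\Delta\hat p^\kappa_t\|.\tag{9}$$

**Decision space mapping.** A *state* is a pair $g=(\kappa,a)$, where $a\in\{-C,\dots,C\}^N$ is supported on $I$. It is decoded as the feasible allocation
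$$\Phi_t(g)=\mathrm{Rep}\big(\mathrm{clip}(z_t+a+D^\kappa_t),\,Z_t\big),$$
where clip truncates each coordinate to $[0,C]$. Give the set $\mathcal G$ of states the metric
$$\rho(g,g')=\|a-a'\|+(2A+2A'+1)\,\mathbf 1\{\kappa\ne\kappa'\}.$$
This metric space depends only on $N,C,\varepsilon$. Counting states, and applying Lemma 4 with (9), gives
$$\log|\mathcal G|=O(r'\ell)=O(\ell/\eta),\qquad\bar{\mathbb E}\|\Phi_t(g)-\Phi_t(g')\|\le4\rho(g,g').\tag{10}$$

The hidden path $g_t=(\kappa_t,a_t)$ is unknown to the scheduler. The next two lemmas show that following it would be cheap.

**Lemma 7.** *The schedule $\Phi_t(g_t)$ is $(1+226\varepsilon)$-dominated.*

*Proof.* Let $P_t=z_t+a_t+D^{\kappa_t}_t$. On $I_t$ it equals $Y'_t$. Outside $I_t$, the residual lies in $[-z_{t,i},\,C-z_{t,i}]$. The same holds for $D^{\kappa_t}_{t,i}$, because $z_t$ is $\mathcal F_t$-measurable and $\hat p\le p$. So no clipping occurs.

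*Marginals.* Condition on $\mathcal F_t$ and $\kappa_t$, and take $i\notin I_t$. If $\theta\le z_{t,i}$, then $\hat p\le p$ gives $\Pr(P_{t,i}<\theta)\le\Pr(Y'_{t,i}<\theta)$. If $\theta>z_{t,i}$, the same holds with an additive error of $2\eta+\delta\le3\eta$. In that case $F_t(i,\theta)>\varphi$, so the error is at most $\varepsilon F_t(i,\theta)$. Averaging over $\kappa_t$ shows that $P$ is $(1+2\varepsilon)$-dominated.

*Feasibility.* Condition on the instance and on $L$, and drop $t$. If $A=0$, then $D=u=0$ and $P=Y'$ is feasible. If $A\ge1$, then (7) and part 1 of Lemma 2 give
$$\bar{\mathbb E}\sum_iD_i\le(S+\eta A)+4\eta A+NC\delta\le\sum_iu_i+7\eta A.$$
By (9), the variance of $\sum_iD_i$ is at most $4\eta A^2$. Since $7\eta\le\lambda/4$, Chebyshev's inequality gives
$$\Pr\Big(\sum_iD_i>\sum_iu_i+\frac{\lambda A}2\Big)\le\frac{64\eta}{\lambda^2}=\varepsilon.$$
Now $\|P\|=C-\sigma+\sum_i(D_i-u_i)$. On the event of Lemma 6, (7) gives $\sigma\ge\lambda A/2$. Hence $\Pr(P_t\notin\mathcal X\mid\mathcal F_t)\le7\varepsilon$.

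*Repair.* The repaired coordinate is below $\theta$ only if $P_{t,i}<\theta$, or if $P_t\notin\mathcal X$ and $Z_{t,i}<\theta$. Given $\mathcal F_t$, the vectors $P_t$ and $Z_t$ are independent. The domination factor is therefore at most $1+2\varepsilon+32\cdot7\varepsilon$. □

**Lemma 8.** *The hidden path satisfies*
$$\mathbb E\sum_{t\ge2}\rho(g_{t-1},g_t)\lesssim\frac{\ell}{\varepsilon\eta}v(Y),\qquad\mathbb E\sum_{t\ge2}\|\Phi_t(g_t)-\Phi_{t-1}(g_t)\|\lesssim\frac{\ell^2}{\varepsilon\eta^2}v(Y).$$

*Proof.* When the context is unchanged, $\|\Delta a_t\|\le\|\Delta d_t\|$. When it changes, $\|\Delta a_t\|\le\|\Delta d_t\|+2A_{t-1}+2A_t$ by (7). The first sum is thus at most $v(d)+4\Gamma$. Apply (8) and (5).

By Lemma 4 and (9), the second sum is at most
$$4v(z)+2v(Z)+4\sum_\kappa\mathbb E\sum_{t\ge2}W^\kappa_t\|\Delta\hat p^\kappa_t\|.$$
The quantity $\sum_\kappa\|\Delta B^\kappa_t\|$ equals $\|\Delta u_t\|\le\|\Delta d_t\|$ when the context is unchanged, and $\|u_{t-1}\|+\|u_t\|$ otherwise. Hence
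$$\sum_\kappa v(B^\kappa)\le v(d)+2\Gamma,\qquad\sum_{\kappa=(I,A,S)}A\,v(W^\kappa)\le\Gamma.$$
Since $\log(1/\delta)=O(\ell)$, part 3 of Lemma 2 and (8) show that the sum over $\kappa$ is $\lesssim(\ell/\eta^2)\,v(d)$. Now apply (5) and Lemma 5. □

**Algorithm workflow.** To follow the hidden path we use the theorem of Coester and Lee [6], stated as follows.

> On every $M$-point metric space there is a randomized MTS algorithm whose expected service cost is at most $\mathrm{OPT}+b$ and whose expected movement cost is at most $\Xi\cdot\mathrm{OPT}+b$. Here $\Xi=O(\log^2M)$, OPT is the optimal offline sum of service and movement costs, and $b$ does not depend on the cost sequence.

---
**Algorithm 1:** Headroom, for a given Bayesian instance

**Initialize:** Draw the seeds of $Z$ and $D$. Start the algorithm of [6], with independent randomness, on $(\mathcal G,K\rho)$, where $K=4\Xi/\varepsilon$.

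**For** each slot $t$:

1. Update $z_t$, $Z_t$ and all trackers $\hat p^\kappa_t$.
2. For every state $g$, set $c_t(g)=\bar{\mathbb E}\big[h_t(\Phi_t(g))+\|\Phi_t(g)-\Phi_{t-1}(g)\|\big]$. Omit the second term when $t=1$.
3. Give the service costs $c_t$ to the MTS algorithm and receive its state $\hat g_t$.
4. Allocate $X_t=\Phi_t(\hat g_t)$.
---

**Theorem 1.** *For all $N,C\ge1$ and $\varepsilon\in(0,1]$ there is $\beta=O(\varepsilon^{-18}\log^9(2C/\varepsilon))$ with the following property. For every $\gamma>0$, there is a randomized online scheduler that always chooses $X_t\in\mathcal X$ and satisfies*
$$\mathbb E[H(X)+\gamma V(X)]\le(1+\varepsilon)H(y)+\gamma\beta\,(V(y)+C)$$
*for every fixed finite sequence of non-increasing loss curves and every schedule $y$.*

*Proof.* First let $\varepsilon\le1/4$ and run Algorithm 1 on a Bayesian instance. The costs $c_t$ are $\mathcal F_t$-measurable, so $X$ is causal. Given the instance, $\hat g$ is independent of the decoding seeds. The triangle inequality and (10) give
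$$\mathbb E[H(X)+V(X)]\le\mathbb E\sum_tc_t(\hat g_t)+4\,\mathbb E\sum_{t\ge2}\rho(\hat g_{t-1},\hat g_t)+C.$$

Condition on the instance and on $L$. The costs $c_t$ are then fixed, and $(g_t)$ is one offline MTS solution. Since $4\Xi/K=\varepsilon$, the guarantee of [6] yields
$$\mathbb E[H(X)+V(X)]\le(1+\varepsilon)\,\mathbb E\Big[\sum_tc_t(g_t)+K\sum_{t\ge2}\rho(g_{t-1},g_t)\Big]+b',$$
where $b'$ depends only on $N,C,\varepsilon$.

By (10), $K=O(\ell^2/(\varepsilon\eta^2))$. Also $\eta=\Theta(\varepsilon^5/\ell^2)$. Lemma 7 bounds the coefficient of $\mathbb EH(Y)$ by $1+O(\varepsilon)$. Lemma 8 bounds the coefficient of $v(Y)$ by
$$O\big(\ell^3/(\varepsilon^2\eta^3)\big)=O(\ell^9/\varepsilon^{17}).$$
So $(1+O(\varepsilon),\,O(\ell^9/\varepsilon^{17}))$ is attainable.

Use this with $\lfloor C/\varepsilon\rfloor$ groups, for which $\ell=O(\log(2C/\varepsilon))$. Apply Lemma 3, then Lemma 1, and divide $\varepsilon$ by an absolute constant. □

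## V. Consequences and Limits

### A. The Integral Allocation Problem

In the allocation problem [2], [3], at most $k_t\le k$ servers may be used at time $t$. Each request is a non-increasing hit-cost vector at one location. On the uniform metric, the movement cost is $V$ up to scaling. Let OPT be the optimal hit-plus-movement cost, and put $\mathrm{OPT}^+=\mathrm{OPT}+\sum_t|k_t-k_{t-1}|$.

**Corollary 1.** *On a uniform metric with any number of locations, and for every $\varepsilon\in(0,1]$, some randomized integral algorithm has expected hit cost at most $(1+\varepsilon)\mathrm{OPT}^++O(k)$ and expected movement at most $\mathrm{poly}(\log k,1/\varepsilon)\,(\mathrm{OPT}^++k)$.*

*Proof.* Set $C=k$, and add a dummy group whose loss is infinite below $k-k_t$ cores and zero otherwise. The optimum extends to a schedule $y$ with $H(y)+V(y)\le\mathrm{OPT}^++O(k)$. Theorem 1 with $\gamma=1/\beta$ gives
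$$\mathbb EH(X)+\mathbb EV(X)/\beta\le(1+\varepsilon)\mathrm{OPT}^++O(k).$$
Both bounds follow. Finite expected loss means that the quota is respected almost surely. □

### B. Learning from Sampled Profiles

Suppose now that the scheduler must act before seeing slot $t$. After the slot, each group's curve is revealed independently with a known probability $\pi>0$.

**Corollary 2.** *If all curves take values in $[0,1]$, there is a feasible scheduler in this model such that, for every schedule $y$,*
$$\mathbb E[H(X)+\gamma V(X)]\le(1+\varepsilon)H(y)+(\gamma+1/\pi)\,\beta\,(V(y)+C).$$

*Proof.* Let $\tilde h_{t,i}=h_{t,i}/\pi$ if the curve is revealed, and $0$ otherwise. Run the scheduler of Theorem 1 on $\tilde h$ with price $\gamma+1/\pi$. Call its output $\tilde X$, and play $X_t=\tilde X_{t-1}$. Then $V(X)\le V(\tilde X)$, and
$$\mathbb Eh_t(X_t)=\mathbb E\tilde h_t(\tilde X_{t-1})\le\mathbb E\big[\tilde h_t(\tilde X_t)+\|\Delta\tilde X_t\|/\pi\big].$$
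Sum over $t$ and use $\mathbb E\tilde h_t(y_t)=h_t(y_t)$. □

This also shows that Theorem 1 cannot hold with $\varepsilon=0$ and finite $\beta$. For $N=2$, $C=1$ and $\pi=1$, it would give bounded regret for two experts, contradicting the $\Omega(\sqrt T)$ lower bound [14].

### C. The Optimal Ratio for Total Cost

Competitive ratios below allow an additive constant that does not depend on the input.

**Theorem 2.** *For $N,C\ge3$, the optimal randomized competitive ratio for $H+\gamma V$ in the model of Section III is $\Theta(\log\min\{N,C\})$.*

*Proof.* By Lemma 5, $(32,O(\log N))$ is attainable. By Lemma 3 with $\varepsilon=1/4$, so is $(64,O(\log C))$. Lemma 1 gives the upper bound.

For the lower bound, put $k=\min\{N-2,C\}$ and force a dummy group to hold $C-k$ cores. Treat $k+1$ other groups as pages, where a requested page has infinite loss unless it holds a core. Every finite-loss schedule gives a paging strategy with at most $V$ fetches. Every paging strategy gives a schedule with $V$ at most twice its fetches plus $C$. The $\Omega(\log k)$ lower bound for randomized paging on $k+1$ pages [12] applies. □

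### D. Two Substitutable Budgets

SR makes computation a substitute for bandwidth. Suppose both are budgeted, so that an allocation is a pair in $\mathcal X\times\mathcal X$. Each group's loss is non-increasing in both resources, and $V$ counts the movement of both.

**Theorem 3.** *With two resources, each of capacity $C=N^2-1$, every randomized online scheduler has competitive ratio $\Omega(\sqrt N/\log N)$ for $H+V$.*

*Proof.* Assume $N$ is large. Use $n=N-1$ real groups and one dummy. The input consists of independent phases, each of $m=\lfloor n/(16\ln N)\rfloor$ slots. A phase draws a hidden uniform $\xi\in\{0,1\}^n$, and its slot $j$ draws a fresh uniform $w^j\in\{0,1\}^n$.

Group $i$ has zero loss if it holds at least $N+w^j_i$ units of either resource, and infinite loss otherwise. The dummy has hard demands that leave exactly
$$\sum_i\xi_i(N+w^j_i)\ \text{ cores}\qquad\text{and}\qquad\sum_i(1-\xi_i)(N+w^j_i)\ \text{ bandwidth units}.$$
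Both quantities are at most $n(N+1)=C$. An offline schedule gives cores to the groups with $\xi_i=1$ and bandwidth to the rest. It pays at most $4C+2nm=O(N^2)$ per phase.

Now fix a deterministic online scheduler with finite loss. Total supply equals total demand, so each group receives exactly its demand in one resource. Let $\chi^j\in\{0,1\}^n$ mark the groups that receive cores. Then
$$\sum_i\chi^j_i(N+w^j_i)=\sum_i\xi_i(N+w^j_i).$$
Reducing modulo $N$ and using $n<N$ gives $\langle w^j,\chi^j\rangle=\langle w^j,\xi\rangle$.

Condition on earlier phases and on $w^1,\dots,w^j$. The vector $\chi^j$ is then a function of $\|\xi\|$ and $j$ inner products, so it takes at most $N^{j+1}$ values. For $j<m$, Hoeffding's inequality and a union bound give
$$\Pr(\|\chi^j-\xi\|\le n/4)\le N^me^{-n/8}\le1/2.$$
Outside this event, $\langle w^{j+1},\chi^j-\xi\rangle$ is a shifted binomial variable with more than $n/4$ fair trials. Its expected absolute value is $\Omega(\sqrt n)$. Moreover,
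$$\|\chi^{j+1}-\chi^j\|\ge|\langle w^{j+1},\chi^j-\chi^{j+1}\rangle|=|\langle w^{j+1},\chi^j-\xi\rangle|.$$
Each changed coordinate costs at least $2N$. The expected online cost per phase is therefore $\Omega(mN^{3/2})=\Omega(N^{5/2}/\log N)$. Taking many phases and averaging over the scheduler's randomness proves the theorem. □

## VI. Conclusion and Future Work

With one resource and a uniform movement price, non-convex response curves do not prevent near-optimal online service. A factor $1+\varepsilon$ in loss can be achieved with a movement factor polylogarithmic in the capacity and independent of the number of groups. The reason is that a slightly thinned offline schedule leaves enough headroom to round all but a few groups independently. With two substitutable resources, a polynomial competitive ratio is unavoidable.

Three questions remain. Our scheduler comes from a minimax argument, and we do not know an efficient implementation. The exponents in Theorem 1 have not been optimized. Finally, Theorem 1 extends to group-dependent movement prices only at the cost of the ratio between the largest and smallest price, and we do not know whether that dependence can be removed.
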